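# On forward and backward passes in sampling-based decomposition algorithms for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling-based Benders algorithms compute cuts either in the forward pass, as CUPPS does, or in a backward pass, as SDDP does. We show that either choice can be exponentially faster than the other, and than using both. We consider problems with nonnegative costs, started from the lower bound zero. For each pass we construct a stochastic linear program with $n+4$ stages, $n+1$ state variables and bounded integer data that this pass solves exactly within $n+3$ iterations. The other pass keeps a wrong first-stage decision for $2^n/10$ iterations, whatever paths are sampled. We also determine the largest possible separation with a fixed number $d\ge2$ of state variables. Suppose that states and future costs are scaled to unit size, cuts use all outcomes and have slope at most $\Lambda$, and paths are sampled independently from the true distribution. At a small fixed accuracy, the ratio of iteration counts can then reach $\Lambda^{(d-1)/2}$ in either direction, and no more, up to factors polynomial in the number of stages.

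**Keywords:** Multistage stochastic programming, SDDP, CUPPS, lower bounds.

## 1 Introduction

Linowsky and Philpott [7] placed SDDP [9], CUPPS [2], AND and ReSa in one class of algorithms and studied its almost sure convergence. They divide the class according to when cuts are computed. A cut computed in the forward pass uses only cuts from earlier iterations. A cut computed in a backward pass also uses the cut just obtained for the next stage, and they remark that this may speed up convergence. We ask how large the effect can be, and whether it is always an improvement.

Later theory does not distinguish the two choices. Philpott and Guan [10] proved finite convergence, and iteration bounds were given by Lan [5] and by Zhang and Sun [11]. Leclère [6] recently obtained a bound for random sampling that is polynomial in the horizon. For $d$ state variables and Lipschitz constant $\Lambda$ it grows like $\Lambda^d$, and it applies to both passes. Lower bounds exponential in the dimension are known for Kelley's method [8] and for dual dynamic programming [11]. The order in which nested decomposition visits the stages has been compared experimentally (see e.g. [4]). We know of no earlier theorem that separates the two passes by more than the delay of one iteration per stage.

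One might expect this delay to be the only difference. Our results are as follows:

1. Each pass can need exponentially many iterations on a problem that the other solves in at most linearly many. This holds for every sequence of sample paths and every way of breaking ties.
2. Computing both kinds of cut is slow on both problems. A wrong choice in the first iteration cannot be repaired by later choices of pass.
3. With $d\ge2$ state variables, and the scaling and sampling assumptions of section 4, the largest separation has order $\Lambda^{(d-1)/2}$, up to factors polynomial in the horizon and the inverse accuracy. For $d=1$ the dependence on $\Lambda$ is at most logarithmic.

As in [8] and [11], slow convergence comes from cuts that are useful at only one of many points in convex position. The new ingredient is a three-stage block in which the order of computation decides whether the algorithm obtains only these cuts, or one cut that serves every scenario.

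Section 2 describes the algorithms. Section 3 proves the exponential separations through a series of lemmas, and section 4 treats fixed state dimension.

## 2 Multistage decomposition

We use the model of [7]. Only the right-hand sides are random. They are independent across stages, and in stage $t$ they take finitely many values $\omega_{ti}\in\Omega_t$ with probabilities $p_{ti}$. Every stage has a nonempty bounded feasible region. With $\mathcal Q_{T+1}=0$, the expected future costs are

$$\mathcal Q_t(x_{t-1})=\sum_i p_{ti}\min\{c_t^\top x_t+\mathcal Q_{t+1}(x_t)\mid A_tx_t=\omega_{ti}-B_{t-1}x_{t-1},\ x_t\ge0\}.$$

The optimal value is $Q_1=\min\{c_1^\top x_1+\mathcal Q_2(x_1)\mid A_1x_1=b_1,\ x_1\ge0\}$. The *state variables* are the components of $x_t$ that enter the next stage. A state is *reachable* if some feasible decisions and outcomes lead to it.

The algorithms maintain for each $t\ge2$ a function $V_t$, the maximum of the cuts found so far, and we put $V_{T+1}=0$. No cut is ever removed. Throughout the paper stage costs are nonnegative and initially $V_t=0$. This replaces the formal initial cut $-\infty$ of [7], so that the first subproblems have finite values.

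Let $[AP_t]$ be the stage problem with the current $V_{t+1}$ in place of $\mathcal Q_{t+1}$. Let $\mathcal C_t(x_{t-1})$ be its optimal value averaged over the outcomes.

### 2.1 Forward and backward cuts

Iteration $k$ selects a sample path and solves the problems $[AP_t]$ along it, obtaining trial points $x_t^k$. The value of $[AP_1]$ is the lower bound $C_1^k$.

**Definition 1 (Sampled cut [7])** To compute a cut for $V_t$, solve $[AP_t]$ at $x_{t-1}^k$ for the outcomes in a sample $\Omega_t^k\subseteq\Omega_t$, and store the optimal dual solutions. Assign to each remaining outcome the stored dual solution with the largest objective value at $x_{t-1}^k$. The cut is the expected dual objective, regarded as an affine function of the state.

We assume that all samples are nonempty, and call them *full* if $\Omega_t^k=\Omega_t$. Linear programming duality gives two facts.

**C.1** A cut lies below $\mathcal C_t$ everywhere, because stored dual solutions remain feasible when cuts are added. Hence $V_t\le\mathcal C_t\le\mathcal Q_t$ at all times.

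**C.2** If the dual solution used for every outcome is optimal, the cut equals $\mathcal C_t$ at the trial point. If moreover $\mathcal C_t$ is affine near that point, the cut is this affine function.

**Definition 2 (Modes)** An iteration has one of three modes.

- In mode F, a *forward cut* is computed for each stage, using the functions $V_{t+1}$ as they stood at the start of the iteration.
- In mode B, a *backward cut* is computed for $t=T,\dots,2$ in turn, and each is added immediately.
- In mode FB, the forward cuts are computed and added first, and the backward cuts are computed afterwards.

CUPPS uses mode F, with samples consisting of the outcome on the path. SDDP with one path per iteration uses mode B with full samples.

## 3 Separation of the two passes

Our problems begin with a sequence of random stages that give each scenario its own state.

**Definition 3 (Generator)** A *generator* consists of $n$ stages of zero cost and a polyhedral convex function $h$. Each stage has two equally likely outcomes $\sigma=\pm1$. The state $\xi$ starts at $0$. Near every reachable state, the constraints force it to move by an affine map determined by the stage and by $\sigma$. The $N=2^n$ scenarios end at distinct points, which form a set $S$. Near each $s\in S$ the function $h$ agrees with an affine function $\ell_s$, and

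$$\ell_s(s)=0,\qquad \ell_s(s')\le-1\quad\text{for all } s'\in S\setminus\{s\}.\tag{1}$$

**Example 1 (Cube)** Let $\xi\in\mathbb R^n$, and let the $j$th stage impose $\xi'=\xi+\sigma e_j$. Then $S=\{-1,1\}^n$. The function $h(\xi)=\|\xi\|_1-n$ satisfies (1), with $\ell_s(\xi)=s^\top\xi-n$. The constraint $h(\xi)\le w$ can be written as $a_j\ge\pm\xi_j-1$ and $\sum_j a_j\le w$.

Fix $\delta\in(0,1]$ and define the linear functions

$$G(u,w)=\delta u+11w,\qquad H_c(u,w)=c\,(w-\delta u).$$

Put $\tau=n+2$ and $T=n+4$. Given a generator and two linear functions $\varphi,\psi$, consider the following problem.

- **Stage 1.** Choose $u\in[0,1]$ at cost $1-u$.
- **Stages $2,\dots,n+1$.** Run the generator, carrying $u$ along unchanged.
- **Stage $\tau$.** Choose $w$ with $h(\xi)\le w\le4u$, at cost $4u-w$. Pass on $(u,w)$.
- **Stage $\tau+1$.** Choose $z\ge\max\{0,\varphi(u,w)\}$, at cost $z$. Pass on $(u,w,z)$.
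- **Stage $T$.** Choose $z'\ge\max\{0,\psi(u,w)-z\}$, at cost $2z'$.

Variables not determined by equations are also confined to $[-100,100]$. These bounds are inactive in all the calculations below. Shifts and slack variables put the problem in the form of section 2. The last three stages are deterministic, so C.2 always applies to them.

We study two instances:

$$P_F:\ (\varphi,\psi)=(H_2,G),\qquad\qquad P_B:\ (\varphi,\psi)=(G,H_{20}).$$

In both, on a neighbourhood of $[0,1]\times[0,4]$,

$$\mathcal Q_{\tau+1}=\max\{0,\varphi,\psi\}.\tag{2}$$

Let $\xi\in S$ and $u\in[0,1]$. The total cost from stage $\tau$ onwards is at least $4u-w+G=(4+\delta)u+10w$, and equality is attained at the smallest feasible value $w=0$. Hence

$$\mathcal Q_2(u)=(4+\delta)u.\tag{3}$$

So $Q_1=1$, and $u=0$ is the only optimal first-stage decision.

The first lemma shows that the cut produced in stage $\tau$ depends on whether $G$ has been discovered.

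**Lemma 4** *Suppose that a cut for $V_\tau$ is computed at the state $(u,\xi)=(1,s)$, where $s\in S$.*

*(a) If $V_{\tau+1}=0$, the cut is $0$.*

*(b) If $V_{\tau+1}=\max\{0,H_c\}$ with $c\in\{2,20\}$, the cut is $(4-\delta)u$.*

*(c) If $G$ is one of the cuts of $V_{\tau+1}$, the cut is $(4+\delta)u+10\,\ell_s(\xi)$.*

**Proof:** By C.2 it suffices to evaluate

$$\mathcal C_\tau(u,\xi)=\min\{4u-w+V_{\tau+1}(u,w)\mid h(\xi)\le w\le4u\}$$

near $(1,s)$. In case (a) the minimizer is $w=4u$. In case (b) it is $w=\delta u$, since $c>1$ and $h(s)=0<\delta<4$.

In case (c), the inequality $V_{\tau+1}\ge G$ gives $\mathcal C_\tau\ge(4+\delta)u+10h(\xi)$. At $(u,w)=(1,0)$ we have $G>0>H_c$. By (2) and C.1, therefore, $V_{\tau+1}\le\mathcal Q_{\tau+1}=G$ near that point. So the choice $w=h(\xi)$ attains the bound. Finally, $h=\ell_s$ near $s$. □

At the trial point, the cut in (c) is higher than the cut in (b). At every other point of $S$, however, it is no better than the initial bound.

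**Lemma 5** *In the first iteration $u=1$. A forward cut for $V_{\tau+1}$ in this iteration equals $\varphi$, and a backward cut equals $\psi$.*

**Proof:** All the functions $V_t$ are initially zero. The trial decisions are therefore uniquely determined as $u=1$, $w=4$ and $z=\varphi(1,4)$. Here

$$0<H_2(1,4)=8-2\delta<G(1,4)=44+\delta<H_{20}(1,4)=80-20\delta,$$

so in both instances $0<\varphi<\psi$ near $(1,4)$. With $V_T=0$ we have $\mathcal C_{\tau+1}=\varphi$ near this point, which gives the forward cut.

The cut for $V_T$ is $2(\psi-z)$ in every mode. Once it has been added, near $(1,4)$,

$$\mathcal C_{\tau+1}=\min_{z\ge\varphi}\,\bigl[z+2\max\{0,\psi-z\}\bigr]=\psi .$$

This gives the backward cut. □

The next two lemmas follow the cuts of Lemma 4 through the generator.

**Lemma 6** *Suppose that the samples are full, or that the generator is the cube. Let $2\le t\le n+1$, and let $V_{t+1}=\max\{0,\kappa u\}$ with $\kappa\ge0$. Then a cut for $V_t$ at a trial point with $u=1$ equals $\kappa u$.*

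**Proof:** For either outcome, the value of $[AP_t]$ is $\kappa u$ near the trial point. With full samples C.2 applies directly.

For the cube, take the dual solution of a sampled outcome. Its objective is $\kappa u$ as a function of the state, so it does not depend on $\xi$. The outcome enters the right-hand side exactly as one coordinate of $\xi$ does. This dual solution therefore has the same objective for the other outcome, and is optimal there too. So the stored solution selected in Definition 1 is optimal, and C.2 applies again. □

**Lemma 7** *Suppose that $G$ becomes a cut of $V_{\tau+1}$ in the first iteration, and that every cut for $V_\tau$ computed without it is zero. Then $u^k=1$ and $C_1^k<1/2$ for all $k\le N/10$, whatever modes, paths and samples are used later.*

**Proof:** We use induction on $k$. Suppose that $u=1$ in the first $k-1$ iterations, and let $S'\subseteq S$ be the set of terminal points that they visited. By Lemma 4(c), every nonzero cut of $V_\tau$ has the form $(4+\delta)u+10\ell_s(\xi)$ with $s\in S'$. For $0\le u\le2$, property (1) then gives

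$$V_\tau(u,s)\le5u\quad(s\in S'),\qquad V_\tau(u,s)=0\quad(s\in S\setminus S').$$

The generator stages are feasible for all these values of $u$. Applying C.1 in each of them, we obtain

$$V_2(u)\le\frac1N\sum_{s\in S}V_\tau(u,s)\le\frac{5(k-1)}{N}\,u<\frac u2\qquad(0<u\le2).\tag{4}$$

Since $V_2$ is convex and nonnegative, for $0\le u<1$ we have

$$\frac{V_2(1)-V_2(u)}{1-u}\le V_2(2)-V_2(1)<1 .$$

Thus $u=1$ is the unique minimizer of $1-u+V_2(u)$ on $[0,1]$, and $C_1^k=V_2(1)<1/2$. □

We now take the cube with $n\ge4$ and $\delta=1$. The two problems then have $n+4$ stages, $2^n$ scenarios and at most $n+1$ state variables. Each stage has $O(n)$ variables and constraints. As written above, all data are integers of absolute value at most $100$. By (3), the decision $u=1$ costs five times the optimum.

**Theorem 8** *For these two problems the following statements hold for all sample paths, all nonempty samples, and all choices among optimal primal and dual solutions.*

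*(a) On $P_F$, a run in mode F has $u^k=0$ and $C_1^k=Q_1$ for all $k\ge n+3$. A run whose first iteration has mode B or FB has $u^k=1$ and $C_1^k<Q_1/2$ for all $k\le2^n/10$.*

*(b) On $P_B$, a run in mode B has $u^k=0$ and $C_1^k=Q_1$ for all $k\ge2$. A run whose first iteration has mode F or FB has $u^k=1$ and $C_1^k<Q_1/2$ for all $k\le2^n/10$.*

**Proof:** We keep $\delta$ general for use in section 4, and put $\kappa=4-\delta\ge3$. Once $\kappa u$ is a cut of $V_2$, the first-stage objective is at least $1+2u$. It equals $1$ at $u=0$, by (3) and C.1. From then on $u^k=0$ and $C_1^k=1$.

(a) Consider a run in mode F. By Lemmas 4(a), 5 and 6, the first iteration leaves $V_2=\dots=V_\tau=0$ and $V_{\tau+1}=\max\{0,H_2\}$. The first-stage decision remains $u=1$ as long as $V_2=0$.

We claim that for $j=0,\dots,n$, after iteration $j+2$,

$$V_{\tau-j}=\max\{0,\kappa u\}\qquad\text{and}\qquad V_t=0\quad(2\le t<\tau-j).$$

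For $j=0$ this follows from Lemmas 4(b) and 6. The induction step is Lemma 6, because forward cuts use the functions left by the previous iteration. Taking $j=n$ shows that $\kappa u$ is a cut of $V_2$ after iteration $n+2$.

Suppose instead that the first iteration has mode B or FB. Its forward cut for $V_\tau$, if there is one, is zero by Lemma 4(a). Its backward cut for $V_{\tau+1}$ is $G$ by Lemma 5, and this is added before any other cut for $V_\tau$ is computed. Lemma 7 applies.

(b) In mode B the first iteration gives $V_{\tau+1}=\max\{0,H_{20}\}$, by Lemma 5. By Lemmas 4(b) and 6, the same backward pass adds the cut $\kappa u$ to $V_\tau,\dots,V_2$.

Suppose instead that the first iteration has mode F or FB. Its forward cuts for $V_\tau$ and $V_{\tau+1}$ are $0$ and $G$. Every other cut for $V_\tau$ is computed after $G$ has been added, so Lemma 7 applies. □

Table 1 summarizes the theorem. Any schedule of modes fixed in advance is slow on at least one of the two problems.

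| Mode | $P_F$ | $P_B$ |
|---|---|---|
| F (e.g. CUPPS) | at most $n+3$ | more than $2^n/10$ |
| B (e.g. SDDP) | more than $2^n/10$ | $2$ |
| FB | more than $2^n/10$ | more than $2^n/10$ |

Table 1: First iteration with an optimal first-stage decision

The lower bound for $P_F$ extends to the multipath backward schemes described in [7], which include AND and ReSa, provided that their first iteration computes a cut in every stage. All paths of that iteration have the same states after stage $\tau$, so Lemma 5 is unchanged. Inequality (4) then holds with $k-1$ replaced by the number of cuts computed for $V_\tau$. These schemes therefore need at least $2^n/10$ such cuts.

## 4 Fixed state dimension

We now measure the separation when the number of state variables is fixed. Samples are full throughout this section, and implied constants depend only on $d$.

**Definition 9** For $\Lambda\ge2$, the class $\mathcal P(d,\Lambda)$ consists of the problems of section 2 with the following properties in every stage:

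1. the reachable states lie in the unit ball of $\mathbb R^d$;
2. $\mathcal Q_t\le1$ at these states;
3. every cut that can be generated has gradient norm at most $\Lambda$.

### 4.1 A lower bound

**Example 2 (Paraboloid)** Let $d\ge2$, $b\ge1$ and $n=b(d-1)$. The state is $\xi=(p,y)\in\mathbb R^{d-1}\times\mathbb R$. For each $j\le d-1$ and $i\le b$ there is a stage with the constraints

$$p'=p+\sigma2^{-i}e_j,\qquad y'=y+2^{1-i}v+4^{-i},$$

$$|v-p_j|\le2(1-\sigma),\qquad|v+p_j|\le2(1+\sigma).$$

The outcome appears only on the right-hand side. For $|p_j|\le2$ these constraints force $v=\sigma p_j$. The state therefore moves by an affine map that preserves $y-\|p\|^2$.

Let $E_i$ be the set of sums $\sum_{l=i}^b\pm2^{-l}$, with $E_{b+1}=\{0\}$. Then

$$S=\{(p,\|p\|^2)\mid p\in E_1^{d-1}\}.$$

Define

$$g_i(r)=\max_{a\in E_i}(2ar-a^2),\qquad h(p,y)=4^b\Bigl(\sum_jg_1(p_j)-y\Bigr).$$

For $r\in E_1$ the unique maximizer in $g_1(r)$ is $a=r$. So $h$ is affine near each $s=(p,\|p\|^2)\in S$. At another point $s'=(p',\|p'\|^2)$ of $S$ we have $\ell_s(s')=-4^b\|p-p'\|^2\le-4$, so (1) holds.

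The function $h$ has a short linear description, obtained by the folding device of Ben-Tal and Nemirovski [1]. We have $E_i=\pm(2^{-i}+E_{i+1})$, and all elements of $2^{-i}+E_{i+1}$ are positive. Therefore

$$g_i(r)=\min_{a\ge|r|}\bigl\{2^{1-i}a-4^{-i}+g_{i+1}(a-2^{-i})\bigr\},\qquad g_{b+1}=0 .$$

Indeed, the expression in braces is increasing in $a$ and equals $g_i(r)$ at $a=|r|$. Hence $h(\xi)\le w$ can be written with $O(n)$ variables and inequalities.

The proof of Theorem 8 applies to any generator when samples are full. Taking $d=2$, its conclusions hold with only three state variables, at the price of data with $O(n)$ bits. If we are interested only in the lower bound $C_1^k$, the variable $u$ can also be removed.

**Theorem 10** *Let $d\ge2$ and $0<\varepsilon\le1/50$, and let $\Lambda$ be sufficiently large in terms of $d$. There are two problems in $\mathcal P(d,\Lambda)$, with $T=O(\log\Lambda)$ stages, that have the following properties for full samples and arbitrary paths.*

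*(a) On the first, a run in mode F has $Q_1-C_1^k\le\varepsilon$ for all $k\ge T-1$. A run starting in mode B or FB has $Q_1-C_1^k>1/50$ for $\Omega(\Lambda^{(d-1)/2})$ iterations.*

*(b) On the second, a run in mode B has $Q_1-C_1^k\le\varepsilon$ for all $k\ge2$. A run starting in mode F or FB has $Q_1-C_1^k>1/50$ for $\Omega(\Lambda^{(d-1)/2})$ iterations.*

**Proof:** Build $P_F$ and $P_B$ on the paraboloid, with $\delta=\varepsilon$ and with $u$ replaced by the constant $1$. The states are $\xi$, then $w$, then $(w,z)$, so there are at most $d$ state variables. The optimal value is $4+\delta$.

Lemmas 4–7 and the proof of Theorem 8 apply with $u=1$ throughout. The fast run has a lower bound of at least $4-\delta$ from the stated iteration onwards. The slow runs have a lower bound below $1/2$ for $k\le N/10$. After dividing all costs by $160$, the two gaps are at most $\varepsilon$ and more than $3.5/160>1/50$, respectively.

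It remains to check Definition 9. Before the division, $\mathcal Q_t\le160$ at all reachable states, so property 2 holds. These states have norm $O(1)$, so a constant rescaling gives property 1.

For property 3, observe that a cut is nonnegative at its trial point by C.2, and lies below $\mathcal Q_t$ by C.1. Its gradient is therefore $O(1/\eta)$ if $\mathcal Q_t=O(1)$ within distance $\eta$ of every reachable state.

For $t>\tau$ we can take $\eta=1/2$. For $t\le\tau$, each continuation of the path maps $(p,y)$ to $(p+a,\ y+2a^\top p+\|a\|^2)$ for some $a$ with $\|a\|_\infty\le1$. This map is $O(1)$-Lipschitz, and $h$ is $O(4^b)$-Lipschitz. So for $\eta$ a small multiple of $4^{-b}$, all the perturbed terminal states satisfy $h\le1$. The choice $w=1$ is feasible there and leads to a cost of $O(1)$.

All cuts thus have gradient norm $O(4^b)$. Choose the largest $b$ for which this bound is at most $\Lambda$. Then $T=O(\log\Lambda)$ and $N=2^{b(d-1)}=\Omega(\Lambda^{(d-1)/2})$. □

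### 4.2 A matching upper bound

Put $\Lambda_d=\Lambda^{(d-1)/2}$ for $d\ge2$, and $\Lambda_1=\log\Lambda$. We first bound the number of substantial improvements that can occur in one stage. The device of adding a unit normal to each point goes back to Dudley [3].

**Lemma 11** *Let $0<\gamma<1$ and $\Lambda\ge 2$. Let $x_1,\dots,x_M$ lie in the unit ball of $\mathbb R^d$, and let $L_1,\dots,L_M$ be affine functions with gradients $\beta_j$ of norm at most $\Lambda$. Suppose that $L_j(x_i)\le1$ for all $i,j$, and that*

$$L_j(x_j)\ge\gamma+\max\{0,L_1(x_j),\dots,L_{j-1}(x_j)\}\quad\text{for all } j.$$

*Then $M=O(\gamma^{-d-3}\Lambda_d)$.*

**Proof:** The values $L_j(x_j)$ lie in $[0,1]$. Divide the indices into $O(1/\gamma)$ classes, within which these values differ by at most $\gamma/2$. In one class the hypotheses give

$$\beta_i^\top(x_i-x_j)\ge\gamma/2\quad(i<j),\qquad\beta_j^\top(x_i-x_j)\le1\quad(\text{all }i,j).$$

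Discard the last index of the class. The others have $\|\beta_i\|\ge\gamma/4$. Divide them into subclasses with $\Gamma<\|\beta_j\|\le2\Gamma$, where $\Gamma\in\{\Lambda/2,\Lambda/4,\dots\}$ and $\Gamma\ge\gamma/8$.

In one subclass put $\nu_j=\beta_j/\|\beta_j\|$ and $\rho=\Gamma^{-1/2}$. Then

$$\nu_i^\top(x_i-x_j)\ge\gamma\rho^2/4\quad(i<j),\qquad\nu_j^\top(x_i-x_j)\le\rho^2\quad(\text{all }i,j).\tag{5}$$

Let $K$ be the convex hull of the points of the subclass, and put $y_j=x_j+\nu_j$. The second inequality in (5) gives $1-\rho^2\le\operatorname{dist}(y_j,K)\le1$.

Consider a grid of cubes of side $\rho$. We claim that $O(1+\rho^{1-d})$ of them contain a point $y_j$. If $(1+\sqrt d)\rho\ge1$, this follows from $\|y_j\|\le2$. Otherwise these cubes lie in the set

$$\{y\mid|\operatorname{dist}(y,K)-1|\le(1+\sqrt d)\rho\}.$$

Since $K$ lies in the unit ball, this set has volume $O(\rho)$ by Steiner's formula. This proves the claim.

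If $y_i$ and $y_j$ lie in the same cube, then by (5),

$$\|x_i-x_j\|^2+\|\nu_i-\nu_j\|^2=\|y_i-y_j\|^2-2(\nu_i-\nu_j)^\top(x_i-x_j)\le(d+4)\rho^2 .$$

The indices belonging to one cube can therefore be divided into $O(\gamma^{-d})$ groups, within which the normals differ by at most $\gamma\rho/(8\sqrt{d+4})$.

Let $\nu$ be the normal of the last member of a group. For $i<j$ in the group, the first inequality in (5) gives

$$\nu^\top(x_i-x_j)\ge\gamma\rho^2/4-\gamma\rho^2/8=\gamma\rho^2/8 .$$

By the second inequality in (5), $\nu^\top x_j$ decreases by at most $\rho^2$ over the whole group. So a group has at most $1+8/\gamma$ members.

Multiplying these counts gives

$$M=O\Bigl(\gamma^{-d-2}\sum_\Gamma\bigl(1+\Gamma^{(d-1)/2}\bigr)\Bigr).$$

There are at most $\log_2(8\Lambda/\gamma)$ values of $\Gamma$, and they decrease geometrically. The sum is therefore $O(\Lambda_d/\gamma)$. □

We combine this lemma with the gap identity that Leclère [6] introduced to the analysis of SDDP. Its short derivation is included.

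**Theorem 12** *Consider a problem in $\mathcal P(d,\Lambda)$ with $d\ge1$, full samples and any sequence of modes. Suppose that each path is drawn from the true distribution independently of the past, and that trial decisions do not depend on later outcomes of the path. Then for $0<\varepsilon<1$, the expected number of iterations with $Q_1-C_1^k>\varepsilon$ is*

$$O\bigl((T/\varepsilon)^{d+4}\Lambda_d\bigr).$$

**Proof:** Using the functions at the start of iteration $k$, define

$$r_t^k=\mathcal C_t(x_{t-1}^k)-V_t(x_{t-1}^k)\in[0,1].$$

Write $\mathbb E_k$ for expectation conditional on the earlier iterations. For $t=2,\dots,T$, the sampling assumptions give

$$\mathbb E_k\bigl[c_t^\top x_t^k+V_{t+1}(x_t^k)\bigr]=\mathbb E_k\bigl[V_t(x_{t-1}^k)+r_t^k\bigr].$$

The trial decisions form a feasible nonanticipative policy. Summing over $t$ and adding the first-stage cost therefore yields

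$$Q_1\le\mathbb E_k\sum_{t=1}^Tc_t^\top x_t^k=C_1^k+\mathbb E_k\sum_{t=2}^Tr_t^k.\tag{6}$$

Put $\gamma=\varepsilon/(2T)$, and let $m_k$ be the number of stages with $r_t^k\ge\gamma$. Then $\sum_tr_t^k\le\varepsilon/2+m_k$. By (6), $\mathbb E_km_k\ge\varepsilon/2$ whenever $Q_1-C_1^k>\varepsilon$. The expected number of such iterations is thus at most $(2/\varepsilon)\,\mathbb E\sum_km_k$.

Now fix $t$. In every mode, C.2 shows that iteration $k$ adds a cut whose value at $x_{t-1}^k$ is at least $V_t(x_{t-1}^k)+r_t^k$. All cuts are at most $1$ at reachable states. Any finite set of iterations with $r_t^k\ge\gamma$ therefore satisfies the hypotheses of Lemma 11. It follows that $\sum_km_k=O(T\gamma^{-d-3}\Lambda_d)$ in every run, which proves the theorem. □

For fixed $d\ge2$ and $\varepsilon\le1/50$, and horizons of order $\log\Lambda$, Theorems 10 and 12 agree up to powers of $\log\Lambda$. Each pass thus attains essentially its worst case on a problem that the other solves almost at once. Theorem 12 also lowers the dependence on $\Lambda$ in [6] from $\Lambda^d$ to the best possible power. Its dependence on $T$ and $\varepsilon$ is weaker, and we have not tried to optimize it.

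## 5 Conclusions

The common convergence theory of forward-pass and backward-pass algorithms cannot be strengthened to a polynomial comparison of their speeds. For a given collection of earlier cuts, a backward cut is at least as high as a forward cut at the trial point, but it can be much lower in the other scenarios. Keeping both cuts does not remove the difficulty, because an extra cut in one stage can prevent a useful cut from being generated in the stage before it.

Running the two algorithms side by side, with separate collections of cuts, matches the better one at the cost of running both. Theorem 8 shows that neither run can be omitted. In the setting of section 4, the loss from choosing the wrong pass can be a power of $\Lambda$ as soon as there are two state variables, while with one state variable it is at most logarithmic in $\Lambda$.

These are worst-case statements. The examples rely on the initial bound zero, on retaining all cuts, and on computing cuts at the states visited in the forward pass. They make no claim about methods that discard cuts or move the trial points into the interior of the state space.
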